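# Jacobi-type diagonalization by unitary transformations at degenerate points: quadratic convergence of the gradient-based order and failure of the cyclic order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevich, Li and Comon proved that the gradient-based Jacobi algorithm on the unitary group converges linearly near nondegenerate maximizers, for matrices and third order tensors. We extend their theorem to all orders and to a class of degenerate points, and we sharpen the rate. For commuting normal matrices and for diagonalizable tensors, local convergence is quadratic, even with multiple eigenvalues or deficient rank. For arbitrary data, we obtain the optimal global rate in fixed dimension. We also construct real symmetric $6\times6$ matrices for which the cyclic-by-row algorithm stays away from all stationary points.

## 1. Introduction

The subject of this paper is the problem
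$$\max_{U\in\mathcal U_n} f(U), \tag{1.1}$$
where $\mathcal U_n$ is the unitary group and $f$ measures how nearly diagonal some matrices or tensors are in the basis $U$. A standard way to solve (1.1), notably in source separation [3], is to optimize over one plane rotation at a time.

Ishteva, Absil and Van Dooren [10] proposed to select the plane by inspecting the gradient. On the orthogonal group, the resulting Jacobi-G algorithm converges to a single point for matrices and third order tensors [15]. Variants with modified rotations converge for other cost functions as well [14, 15, 19]. For exact Jacobi rotations on $\mathcal U_n$, the strongest result we know is that of Usevich, Li and Comon [20]. For tensors of order at most three, they prove convergence if every pair of indices is nondegenerate at an accumulation point, and a linear rate if the Hessian also has maximal rank. In [20, Section 9] they raise the questions of quadratic rates, of relaxed notions of convergence at degenerate points, and of weak convergence for the cyclic order.

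We address these three questions. Our contributions are as follows.

1. We weaken both hypotheses of the main theorem of [20] and remove the restriction on the order. We also prove a version for subspaces that applies to every run.
2. We bound the contraction factor and deduce quadratic convergence for diagonalizable data. This covers all the examples for which [20] obtains a linear rate, as well as multiple eigenvalues and rank-deficient tensors.
3. In fixed dimension, we replace the global bound of $O(\varepsilon^{-2})$ iterations by $O(\varepsilon^{-1})$, which is optimal.
4. We show that weak convergence fails for the cyclic-by-row order.

Section 2 states the problem and summarizes the results. Section 3 collects local facts about rotations, and Section 4 treats global rates. The main theorems are proved in Section 5, and the counterexample is built in Section 6.

## 2. Background and summary of results

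### 2.1. Notation

Let $\mathfrak u$ be the space of skew-Hermitian $n\times n$ matrices, with inner product $\langle X,Y\rangle=\Re\operatorname{tr}(X^{\mathsf H}Y)$. The Riemannian gradient of $f$ is $U\Lambda(U)$, where $\Lambda(U)\in\mathfrak u$ is defined by
$$\langle\Lambda(U),X\rangle=\tfrac{d}{dt}f(Ue^{tX})\big|_{t=0}.$$
We put $g(U)=\|\Lambda(U)\|$. At a stationary point $V$, the Hessian $H_V$ is the derivative of $X\mapsto\Lambda(Ve^X)$ at $0$. It is a self-adjoint operator on $\mathfrak u$.

For a pair $p=(i,j)$ with $i<j$, let $\mathfrak h_p\subset\mathfrak u$ be the two-dimensional space of matrices supported on the positions $(i,j)$ and $(j,i)$. Let $\Pi_p$ be the orthogonal projector onto $\mathfrak h_p$, and let $D_p=\Pi_pH_V|_{\mathfrak h_p}$. Up to a positive factor, $D_p$ is the matrix $\mathfrak D^{(i,j)}_V$ of [20]. The letter $C$ denotes constants that may change from line to line.

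### 2.2. Cost functions

Take complex $n\times\cdots\times n$ tensors $\mathcal A^{(\ell)}$ of orders $d_\ell\le d$, integers $0\le t_\ell\le d_\ell$ and real weights $w_\ell$. As in [20], we consider
$$f(U)=\sum_{\ell=1}^L w_\ell\,\|\operatorname{diag}\mathcal W^{(\ell)}(U)\|^2, \tag{2.1}$$
where $\mathcal W^{(\ell)}(U)$ is obtained by multiplying $\mathcal A^{(\ell)}$ by $U^{\mathsf H}$ in the first $t_\ell$ modes and by $U^{\mathsf T}$ in the others. The basic example is joint diagonalization of matrices:
$$f(U)=\sum_{\ell=1}^L\|\operatorname{diag}(U^{\mathsf H}A^{(\ell)}U)\|^2. \tag{2.2}$$
The functions (2.1) form a finite-dimensional space $\mathcal F_{n,d}$ of real polynomials on $\mathcal U_n$. This space also contains the traces of rotated Hermitian tensors of order $2d$ [20, Section 4.4]. Its elements are invariant under permutations of the columns, and under $U\mapsto US$ for diagonal unitary $S$.

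The latter invariance gives $\operatorname{rank}H_V\le n(n-1)$. A local maximizer with this rank is called *semi-strict*.

### 2.3. Jacobi-type methods

A Givens rotation is a matrix $e^X$ with $X\in\mathfrak h_p$, and its angle is $|X_{ij}|$. Put
$$h_{p,U}(X)=f(Ue^X),\qquad B_p=\{X\in\mathfrak h_p:\ |X_{ij}|\le\pi/4\}.$$
A maximizer of $h_{p,U}$ on $B_p$ defines a *Jacobi rotation*, and ties may be broken arbitrarily. By the invariances of $f$, a Jacobi rotation is optimal among all unitary transformations of columns $i$ and $j$.

A Jacobi-type method selects a pair $p_k$ and sets $U_{k+1}=U_ke^{X_k}$, where $e^{X_k}$ is a Jacobi rotation for $p_k$. We write $\Lambda_k=\Lambda(U_k)$ and $g_k=g(U_k)$. Optimality of the rotation gives
$$\Pi_{p_k}\Lambda_{k+1}=0. \tag{2.3}$$
The *cyclic-by-row* algorithm repeats the list $(1,2),\dots,(1,n),(2,3),\dots,(n-1,n)$. The *Jacobi-G* algorithm [20, Algorithm 1] fixes $0<\delta\le\sqrt2/n$ and takes any pair with
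$$\|\Pi_{p_k}\Lambda_k\|\ge\delta g_k. \tag{2.4}$$
If $g_k=0$, Jacobi-G stops, and we continue the sequence as a constant.

### 2.4. An overview of results

The statement to be improved is the following.

**Theorem 2.1** ([20, Theorems 7.4 and 7.5]). *Let $d\le3$. If all $D_p$ are negative definite at an accumulation point $\overline U$ of Jacobi-G, then $U_k\to\overline U$. If also $\operatorname{rank}H_{\overline U}=n(n-1)$, the rate is linear. Every run started sufficiently near a semi-strict local maximizer converges linearly.*

Our results on Jacobi-G hold for all $d$. For $d\le3$ they read as follows.

- Theorem 5.2: the iterates converge if no $D_p$ has largest eigenvalue zero at $\overline U$. In all cases, the subspaces spanned by certain groups of columns converge.
- Theorems 5.3 and 5.4: linear convergence holds at every Morse–Bott local maximizer at which no $D_p$ has rank exactly one. If the Hessian is block diagonal, the rate is quadratic, with one squaring of the error every $n(n-1)/2$ rotations or fewer.
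- Corollary 5.6: these conditions hold automatically at the solutions for commuting normal matrices and for diagonalizable tensors.

Quadratic convergence is classical for one Hermitian matrix [9, 18], including the case of multiple eigenvalues [12]. It is also known for commuting pairs [2], and for cyclic methods whose search directions are orthogonal with respect to a nondegenerate Hessian [13]. The counting argument in Theorem 5.3 is modeled on the classical one. The additional point is that rule (2.4) automatically discards the pairs lying in the kernel of the Hessian.

## 3. Elementary rotations near stationary points

### 3.1. Types of pairs

**Definition 3.1.** At a stationary point $V$, a pair $p$ is

- *improvable* if $0$ does not maximize $h_{p,V}$ on $B_p$;
- *regular* if $0$ is the only maximizer and $D_p\prec0$;
- *singular* in the remaining case.

The pair is *null* if $H_V\mathfrak h_p=0$.

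For $d\le3$ and $X_{ij}=-\theta e^{i\phi}$, it is shown in [20, Section 4] that
$$h_{p,U}(X)=r^{\mathsf T}\Gamma r+\text{const},\qquad r=(\cos2\theta,\,-\sin2\theta\cos\phi,\,-\sin2\theta\sin\phi)^{\mathsf T}, \tag{3.1}$$
with $\Gamma$ real and symmetric. At a stationary point, $\Gamma_{12}=\Gamma_{13}=0$ and $D_p$ is a positive multiple of $\Gamma_{2:3,2:3}-\Gamma_{11}I_2$. Hence, for $d\le 3$, a pair is improvable, regular or singular according as the largest eigenvalue of $D_p$ is positive, negative or zero.

**Lemma 3.2.** *Let $p$ be regular at $V$. For $U$ near $V$, every maximizer $X$ of $h_{p,U}$ on $B_p$ satisfies $\|X\|\le Cg(U)$. This holds uniformly for all cost functions in a neighborhood of $f$ in $\mathcal F_{n,d}$.*

*Proof.* By continuity, there are $\mu,R>0$ such that the Hessian of $h_{p,U}$ is at most $-\mu I$ on $\{\|X\|\le R\}$, for all nearby points and cost functions. Since $0$ is the only maximizer of $h_{p,V}$ on the compact set $B_p$, we can shrink the neighborhoods so that all maximizers lie in this ball. Then
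$$0\le h_{p,U}(X)-h_{p,U}(0)\le g(U)\|X\|-\tfrac\mu2\|X\|^2.\qquad\square$$

### 3.2. Morse–Bott points

Since $\Lambda$ is smooth, for $U$ near a stationary point $V$ and small $X$ we have
$$\Lambda(Ue^X)=\Lambda(U)+H_VX+O\big(\|X\|^2+\|X\|\,\|U-V\|\big). \tag{3.2}$$
We say that $f$ is *Morse–Bott* at $V$ if $V$ lies on a smooth manifold $\mathcal M$ of stationary points whose tangent space at $V$ is $V\ker H_V$. This holds when $\operatorname{rank}H_V=n(n-1)$, with $\mathcal M=\{VS\}$. The first assertion below is well known [7].

**Lemma 3.3.** *Let $f$ be Morse–Bott at $V$. Then $|f(U)-f(V)|\le\sigma g(U)^2$ near $V$, for some $\sigma>0$. For every null pair $p$, we have $\|\Pi_p\Lambda(U)\|=o(g(U))$ as $U\to V$.*

*Proof.* By the inverse function theorem, $U=Ye^X$ with $Y\in\mathcal M$ and $X\perp\ker H_V$, where $(Y,X)\to(V,0)$ as $U\to V$. Since $\Lambda(Y)=0$, equation (3.2) gives $\Lambda(U)=H_VX+o(\|X\|)$. Hence $\|X\|\le Cg(U)$.

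The function $f$ is constant on $\mathcal M$ near $V$, so $f(U)-f(V)=O(\|X\|^2)$. This proves the first assertion. If $p$ is null, then $\Pi_pH_V=0$ by self-adjointness, and so $\Pi_p\Lambda(U)=o(\|X\|)$. $\square$

## 4. Weak convergence and global rates

### 4.1. Summability of the gradient norms

We use the argument of D'Acunto and Kurdyka [4] on curves of minimal gradient norm. For the gradient method on a fixed definable function, a bound of the kind obtained below is due to Josz [11].

**Lemma 4.1.** *For $f\in\mathcal F_{n,d}$, let $m(t)=\min\{g(U):f(U)=t\}$. Then $\int_{\min f}^{\max f}dt/m(t)\le C_{n,d}$, where $C_{n,d}$ depends only on $n$ and $d$.*

*Proof.* We use two facts from [5, Chapters 3, 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, the members of a semialgebraic family of univariate functions are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

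Select a point $U(t)$ attaining $m(t)$, semialgebraically in $(f,t)$. Apart from finitely many points, the range of $f$ splits into intervals on which all $2n^2$ real coordinates of $U(t)$ are $C^1$ and monotone. The number of intervals is bounded in terms of $n$ and $d$.

On each interval, $1=\frac d{dt}f(U(t))\le m(t)\|U'(t)\|$. Moreover, $\int\|U'(t)\|\,dt\le4n^2$ over the interval, because each coordinate varies by at most $2$. $\square$

By the Łojasiewicz inequality [17, Proposition 2.2], every $V\in\mathcal U_n$ has a neighborhood on which $|f(U)-f(V)|^{1-\zeta}\le\sigma g(U)$, for some $\sigma>0$ and $\zeta\in(0,\frac12]$. The accumulation points of a run form a compact set, so one exponent $\zeta$ serves for all of them.

**Proposition 4.2.** *Let $f\in\mathcal F_{n,d}$, let $M>0$ bound the norm of its Riemannian Hessian on $\mathcal U_n$, and put $c_0=\delta^2/(2M)$. Every run of Jacobi-G satisfies*
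$$f(U_{k+1})-f(U_k)\ge c_0g_k^2,\qquad \sum_{k\ge0}g_k\le\frac{4MC_{n,d}}{\delta^2}. \tag{4.1}$$
*In particular, $g_k\ge\varepsilon$ for at most $4MC_{n,d}/(\delta^2\varepsilon)$ indices $k$. The tails $G_k=\sum_{j\ge k}g_j$ decay geometrically if $\zeta=\frac12$, and are $O(k^{-\zeta/(1-2\zeta)})$ otherwise.*

*Proof.* Let $Z=\Pi_{p_k}\Lambda_k$, and follow the geodesic $U_ke^{tZ}$ for $0\le t\le1/M$. At its endpoint,
$$f\ge f(U_k)+\|Z\|^2/(2M)\ge f(U_k)+c_0g_k^2.$$
The Jacobi rotation does at least as well, which gives the first inequality, as in [20].

Along the geodesic, $g\le g_k+\|Z\|\le2g_k$. Thus $m\le2g_k$ on $[f(U_k),f(U_k)+c_0g_k^2]$, and
$$\int_{f(U_k)}^{f(U_{k+1})}\frac{dt}{m(t)}\ge\frac{c_0g_k}2.$$
Summation and Lemma 4.1 give the second inequality.

The tail estimate follows the standard argument [1, 17]. Let $e_k=\lim_jf(U_j)-f(U_k)$. We may assume that all $e_k$ are positive, since otherwise the run stops. For large $k$ we have $e_k^{1-\zeta}\le\sigma g_k$, and by concavity
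$$e_k^\zeta-e_{k+1}^\zeta\ge\zeta e_k^{\zeta-1}c_0g_k^2\ge\zeta c_0g_k/\sigma.$$
Hence $G_k=O(e_k^\zeta)$. We also have $e_k-e_{k+1}\ge c_0\sigma^{-2}e_k^{2-2\zeta}$. For $\zeta=\frac12$ this is geometric decay. For $\zeta<\frac12$, convexity gives $e_{k+1}^{2\zeta-1}-e_k^{2\zeta-1}\ge(1-2\zeta)c_0\sigma^{-2}$, so that $e_k=O(k^{-1/(1-2\zeta)})$. $\square$

### 4.2. Optimality of the exponent

**Proposition 4.3.** *There are a bounded family $f_\varepsilon\in\mathcal F_{3,2}$, a point $U_0$ and constants $a,b>0$ such that, for all small $\varepsilon>0$, every run of Jacobi-G for $f_\varepsilon$ from $U_0$ has $g_k\ge a\varepsilon$ for all $k\le b/\varepsilon$.*

*Proof.* Let $f_0(U)=-\sum_{i,j}|U_{ij}|^4$, and let $U_0$ be the unitary $3\times3$ Fourier matrix. It is a global maximizer of $f_0$. A Givens rotation of angle $\theta$ lowers the value by $\frac13\sin^22\theta$, so all pairs are regular.

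Let $K=\operatorname{diag}(i,0,0)$. Since $f_0(e^{tK}U)=f_0(U)$, the derivative of $f_0$ in the direction $KU$ vanishes everywhere. Let $f_1$ be (2.2) for the single matrix $U_0WU_0^{\mathsf H}$, where $W_{11}=1$, $W_{12}=-W_{21}=i$ and the other entries are zero. Its derivative at $U_0$ in the direction $KU_0$ is $-4/3$.

Put $f_\varepsilon=f_0+\varepsilon f_1$. There is a ball around $U_0$, independent of small $\varepsilon$, on which $g\ge a\varepsilon$ and Lemma 3.2 applies to all pairs. By (4.1),
$$c_0\sum_k g_k^2\le\max f_\varepsilon-f_\varepsilon(U_0)=O(\varepsilon).$$
Up to the first exit from the ball, we therefore have $\|U_k-U_0\|\le C\sum_{j<k}g_j\le C\sqrt{k\varepsilon}$. So the exit takes more than $b/\varepsilon$ steps. $\square$

## 5. Convergence results at degenerate points

In this section, $d$ is arbitrary and $(U_k)$ is generated by Jacobi-G. Its accumulation points are stationary by (4.1).

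### 5.1. A preliminary lemma

**Lemma 5.1.** *Let $f$ be Morse–Bott at $V$, and let every singular pair at $V$ be null. Consider runs for which one of the following holds:*

*(a) $f(U_k)\le f(V)$ for all $k$;*

*(b) $V$ is a local maximizer with no improvable pair.*

*If $U_0$ is close enough to $V$, such a run selects only pairs that are regular at $V$. It converges linearly to a point $U_\infty$ near $V$ with $f(U_\infty)=f(V)$, and*
$$\|X_k\|\le Cg_k,\qquad\|U_k-U_\infty\|\le Cg_k,\qquad g_j\le Cg_k\quad(j\ge k). \tag{5.1}$$

*Proof.* By Lemmas 3.2 and 3.3 and continuity, there is a ball around $V$ on which:

- $|f(U)-f(V)|\le\sigma g(U)^2$, where we may take $\sigma>c_0$;
- no null pair satisfies (2.4), unless $g(U)=0$;
- the bound of Lemma 3.2 holds for every regular pair;
- $\max h_{p,U}>f(V)$ for every improvable pair;
- $f\le f(V)$, in case (b).

Take a smaller concentric ball such that Jacobi rotations in regular pairs map it into the first one. Put $e_k=f(V)-f(U_k)$.

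Suppose that $U_k$ lies in the smaller ball and $g_k\ne0$. The pair $p_k$ is not null, hence not singular. It is not improvable either, by (a) or (b). So it is regular, and $e_{k+1}\ge0$ in both cases. By (4.1),
$$c_0g_k^2\le e_k-e_{k+1}\le e_k\le\sigma g_k^2. \tag{5.2}$$
It follows that $e_{k+1}\le(1-c_0/\sigma)e_k$ and $\|U_{k+1}-U_k\|\le\|X_k\|\le C\sqrt{e_k}$.

Thus the path has length at most $C\sqrt{e_0}$ up to its first exit from the smaller ball. If $U_0$ is close enough to $V$, no exit occurs. The sequence then converges, with $\|U_k-U_\infty\|\le C\sqrt{e_k}$. Now (5.1) follows from (5.2) and the monotonicity of $e_k$. $\square$

### 5.2. Main results

Fix a partition of $\{1,\dots,n\}$, and call a pair *crossing* if its indices lie in different classes. Let $P(U)$ be the tuple of projectors $\sum_{i\in J}u_iu_i^{\mathsf H}$, one for each class $J$, where $u_i$ are the columns of $U$.

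**Theorem 5.2.** *Let $\overline U$ be an accumulation point, and let $G_k$ be as in Proposition 4.2.*

*(i) Suppose that no crossing pair is singular at any accumulation point $V$ with $P(V)=P(\overline U)$. Then $\|P(U_k)-P(\overline U)\|=O(G_k)$.*

*(ii) If no pair is singular at $\overline U$, then $\|U_k-\overline U\|=O(G_k)$.*

*Proof.* (i) We claim that there are $R,C>0$ and $k_0$ such that
$$k\ge k_0,\quad\|P(U_k)-P(\overline U)\|\le R,\quad p_k\text{ crossing}\quad\Longrightarrow\quad\|X_k\|\le Cg_k. \tag{5.3}$$
Otherwise there is a subsequence along which $p_k$ is a fixed crossing pair $p$, the ratio $\|X_k\|/g_k$ tends to infinity, and $U_k\to V$ with $P(V)=P(\overline U)$. Since $f(U_{k+1})-f(U_k)\to0$, the pair $p$ is not improvable at $V$. It is therefore regular, which contradicts Lemma 3.2.

A rotation in a noncrossing pair does not change $P$. Hence the first two conditions in (5.3) imply $\|P(U_{k+1})-P(U_k)\|\le Cg_k$. Choose $k\ge k_0$ with $\|P(U_k)-P(\overline U)\|+CG_k<R$. By induction, these two conditions hold at all later steps. So $P(U_k)$ converges at the stated rate, and its limit must be $P(\overline U)$.

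(ii) Take the partition into singletons. Then $P(V)=P(\overline U)$ means that $V=\overline US$ with $S$ diagonal. Since $h_{p,\overline US}(X)=h_{p,\overline U}(SXS^{\mathsf H})$, each pair has the same type at $V$ and at $\overline U$, so (i) applies. All pairs are crossing, and (5.3) gives $\|U_{k+1}-U_k\|\le Cg_k$ for all large $k$. $\square$

Part (i) applies to every run. Join $i$ and $j$ if the pair $(i,j)$ is singular at some accumulation point, and take the connected components as classes. The conclusion is an analogue of the convergence of invariant subspaces for one Hermitian matrix [6].

To state the rates, let $N\le n(n-1)/2$ be the number of regular pairs at $\overline U$, and put
$$\tau=\max_{p\text{ regular}}\big\|(I-\Pi_p)H_{\overline U}D_p^{-1}\big\|.$$
Here the norm is the operator norm on $\mathfrak h_p$, and $\tau=0$ if $N=0$. Thus $\tau=0$ whenever the Hessian maps each $\mathfrak h_p$ into itself.

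**Theorem 5.3.** *Let $\overline U$ be an accumulation point at which $f$ is Morse–Bott and every singular pair is null.*

*(i) The sequence $U_k$ converges linearly to $\overline U$.*

*(ii) If $N\tau<1$, then for all large $k$*
$$g_{k+N}\le\frac{3N\tau}{\delta}\,g_k+Cg_k^2.$$

*(iii) If $\tau=0$, then $\|U_{k+N}-\overline U\|\le C\|U_k-\overline U\|^2$ for all large $k$.*

*Proof.* Part (i) is Lemma 5.1(a), applied to a tail of the run. For the rest, we may assume that the run never stops, that all $p_k$ are regular, and that (5.1) holds with $U_\infty=\overline U$. In particular, $N\ge1$.

(ii) By (3.2) and (5.1),
$$\Lambda_{k+1}=\Lambda_k+H_{\overline U}X_k+O(g_k^2).$$
Applying $\Pi_{p_k}$ and using (2.3), we find $X_k=-D_{p_k}^{-1}\Pi_{p_k}\Lambda_k+O(g_k^2)$. Applying $I-\Pi_{p_k}$ then gives
$$\Lambda_{k+1}=(I-\Pi_{p_k})\Lambda_k+E_k,\qquad\|E_k\|\le\tau g_k+Cg_k^2. \tag{5.4}$$

Fix a large $k$. By (5.1), there is $\epsilon=\tau+O(g_k)$, with $\epsilon\le1/N$, such that
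$$\|E_j\|\le\epsilon g_j,\qquad g_{j+1}\le(1+\epsilon)g_j\qquad(j\ge k).$$
Two of the $N+1$ pairs $p_k,\dots,p_{k+N}$ coincide, say $p_a=p_b=p$ with $a<b$. We have $\Pi_p\Lambda_{a+1}=0$, and (5.4) implies $\|\Pi_p\Lambda_{j+1}\|\le\|\Pi_p\Lambda_j\|+\|E_j\|$. Rule (2.4) at step $b$ therefore yields
$$\delta g_b\le\|\Pi_p\Lambda_b\|\le\sum_{a<j<b}\|E_j\|\le N\epsilon(1+\epsilon)^{b-k}g_k.$$
Since $(1+\epsilon)^N<3$, we conclude that $g_{k+N}\le(1+\epsilon)^{k+N-b}g_b\le3N\epsilon g_k/\delta$.

(iii) Combine (ii), (5.1) and the bound $g_k\le C\|U_k-\overline U\|$. $\square$

**Theorem 5.4.** *Let $V$ be a local maximizer at which $f$ is Morse–Bott. Suppose that no pair is improvable and every singular pair is null. For $d\le3$, this just means that no $D_p$ has rank one. Then every run started close enough to $V$ converges linearly to a local maximizer with value $f(V)$.*

*If $V$ is semi-strict, the limit is $VS$ with $S$ diagonal, and parts (ii) and (iii) of Theorem 5.3 hold with the values of $N$ and $\tau$ at $V$.*

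*Proof.* Let $d\le3$. Since $H_V\preceq0$, no pair is improvable, and a pair is singular exactly when $\operatorname{rank}D_p\le1$. A pair with $\operatorname{rank}D_p=1$ is not null. A pair with $D_p=0$ is null, because $H_V$ is semidefinite. This justifies the reformulation.

Convergence follows from Lemma 5.1(b). If $V$ is semi-strict, the proof of Lemma 3.3 shows that all stationary points near $V$ have the form $VS$. The types of pairs and the value of $\tau$ are the same at $V$ and $VS$, so Theorem 5.3 applies. $\square$

These three theorems contain Theorem 2.1.

### 5.3. Examples: diagonalizable matrices and tensors

**Proposition 5.5.** *In (2.1), let $w_\ell>0$ and $d_\ell\ge2$ for all $\ell$, and let $t_\ell=1$ whenever $d_\ell=2$. Suppose that all $\mathcal W^{(\ell)}(V)$ are diagonal. Then $f$ is Morse–Bott at $V$, every pair is regular or null, and $\tau=0$.*

*Proof.* We may assume that $V=I$. Denote the diagonal entries of $\mathcal A^{(\ell)}$ by $a_i^{(\ell)}$. By unitary invariance of the norm,
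$$f(I)-f(U)=\sum_\ell w_\ell\|\operatorname{off}\mathcal W^{(\ell)}(U)\|^2, \tag{5.5}$$
where $\operatorname{off}$ denotes the off-diagonal part. Omitting $\ell$, we have
$$\mathcal W_{i_1\dots i_d}(U)=\sum_m a_m\,\overline{U_{mi_1}}\cdots\overline{U_{mi_t}}\;U_{mi_{t+1}}\cdots U_{mi_d}. \tag{5.6}$$

Expand (5.6) at $U=e^X$ to first order. For a matrix, the linear term of entry $(i,j)$ is $(a_i-a_j)X_{ij}$. For a tensor of order at least three, an off-diagonal entry has a linear term only if one of its indices equals some $j$ and all the others equal some $i$. That term has modulus $|a_i||X_{ij}|$. Therefore
$$f(I)-f(e^X)=\sum_{i<j}c_{ij}|X_{ij}|^2+O(\|X\|^3),$$
where
$$c_{ij}=\sum_{d_\ell=2}2w_\ell\big|a_i^{(\ell)}-a_j^{(\ell)}\big|^2+\sum_{d_\ell\ge3}d_\ell w_\ell\big(|a_i^{(\ell)}|^2+|a_j^{(\ell)}|^2\big).$$
Hence $\tau=0$, and the pairs with $c_{ij}=0$ are null.

Let $\mathfrak k$ be the sum of the spaces $\mathfrak h_p$ over these pairs. The kernel of $H_I$ is the sum of $\mathfrak k$ and the diagonal matrices in $\mathfrak u$. For $X\in\mathfrak k$, all linear terms in (5.6) vanish, including those on the diagonal. Since $\mathcal U_n$ acts linearly on tensors, $e^X$ then fixes every $\mathcal A^{(\ell)}$. The matrices $e^XS$, with $X\in\mathfrak k$ small and $S$ diagonal near $I$, thus form a manifold of global maximizers tangent to $\ker H_I$. This is the Morse–Bott property.

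It remains to show that a pair with $c_{ij}>0$ is regular. We already know that $D_p\prec0$. If $a_i=a_j=0$ for all tensors of order at least three, these tensors contribute a constant to $h_{p,I}$, and the criterion following (3.1) applies.

Otherwise, take such a tensor with $(a_i,a_j)\ne(0,0)$. Let $U=e^X$ with $0\ne X\in B_p$. Then $U_{ii}=U_{jj}=c$, $U_{ij}=-s$ and $U_{ji}=\bar s$, with $c>0$ and $s\neq0$. The entry $\mathcal W_{jii\dots i}$ is the sum of the terms $m=i$ and $m=j$ in (5.6), which are not both zero.

Passing to $\mathcal W_{jji\dots i}$ multiplies these terms by $-s/c$ and $c/\bar s$, or by the conjugates of both numbers. The two factors differ, since $-|s|^2\ne c^2$. So these two off-diagonal entries cannot both vanish, and $X$ is not a maximizer by (5.5). $\square$

**Corollary 5.6.** *Let $w_\ell,d_\ell,t_\ell$ be as in Proposition 5.5, and suppose that some unitary matrix diagonalizes all the tensors. There is $\eta>0$ such that every run of Jacobi-G with $f(U_0)>\max f-\eta$ converges to an exact diagonalizer $\overline U$. For some $N\le n(n-1)/2$ and all large $k$,*
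$$\|U_{k+N}-\overline U\|\le C\|U_k-\overline U\|^2.$$

*Proof.* The stationary points form a semialgebraic set, so $f$ has finitely many critical values. Choose $\eta$ so that $\max f$ is the only critical value above $\max f-\eta$. An accumulation point is then a global maximizer, and it diagonalizes all the tensors by (5.5). Apply Proposition 5.5 and Theorem 5.3. $\square$

For commuting normal matrices, $N$ counts the pairs with different joint eigenvalues. For one tensor of order at least three with $r$ nonzero diagonal entries, $N=r(2n-r-1)/2$.

**Remark 5.7.** For a diagonal fourth order Hermitian tensor with entries $b_i$, the trace cost is $f(U)=\sum_{i,j}b_i|U_{ij}|^4$. If all $b_i\ge0$, this is (2.2) for the matrices $\sqrt{b_i}\,e_ie_i^{\mathsf T}$, and Corollary 5.6 applies. In general,
$$f(I)-f(e^X)=2\sum_{i<j}(b_i+b_j)|X_{ij}|^2+O(\|X\|^3).$$
If all $b_i+b_j$ with $i\ne j$ are positive, Theorem 5.4 applies with $\tau=0$. Local convergence is therefore quadratic in every example of [20, Proposition 7.6].

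## 6. Failure of weak convergence for the cyclic order

For one Hermitian matrix, the cyclic-by-row algorithm drives the off-diagonal part, and hence the gradient, to zero [8]. For several matrices, we show that weak convergence is lost when (2.4) is replaced by this order.

**Theorem 6.1.** *For every $n\ge6$, there are real symmetric $n\times n$ matrices with the following property. The cyclic-by-row algorithm for (2.2), started at $I_n$, has a unique Jacobi rotation at every step, and $\inf_kg_k>0$.*

All the rotations are real, so the theorem also holds on the orthogonal group. The iterates will approach a torus on which the cost is constant but the gradient never vanishes. The mechanism is inspired by Powell's example for coordinate descent [16].

### 6.1. The cost function and its derivatives

Split the indices into $J_0=\{1,2\}$, $J_1=\{5,6\}$ and $J_2=\{3,4\}$, with labels taken modulo $3$. Identify $x\in\mathbb R^6$ with
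$$(z_0,z_1,z_2)=(x_1+ix_2,\ x_5+ix_6,\ x_3+ix_4),$$
and call the $z_a$-axis *plane $a$*. In this section, $p$ and $q$ are complex numbers, and $\langle p,q\rangle=\Re(p\bar q)$. Let $\nu=e^{i\pi/4}$, and let $\kappa>0$ be a small constant to be fixed later. Define the real quartic form
$$\gamma(x)=\sum_{a=0}^2\Big(-|z_a|^2|z_{a+1}|^2+|z_a|^2\langle z_{a-1},z_{a+1}\rangle+\kappa\,\Re\big(\bar z_a^{\,3}(z_{a-1}+\nu z_{a+1})\big)\Big), \tag{6.1}$$
and put $F(U)=\sum_{j=1}^6\gamma(u_j)$ for orthogonal $U$.

The pairs $J_0,J_1,J_2$ will be called *inner*, and the other twelve pairs *outer*. Along a real Givens rotation, $F$ is a trigonometric polynomial of degree at most $4$ and period $\pi/2$. It therefore has the form
$$\text{const}+A\cos4\theta+B\sin4\theta. \tag{6.2}$$

Let $R(\varphi)$ be the orthogonal map $z_a\mapsto e^{i\varphi_a}z_a$. These maps form a torus $\mathcal T$. Every orthogonal matrix near $\mathcal T$ is uniquely of the form $U=e^XR(\varphi)$, where $X$ is small, skew-symmetric, and has zero diagonal $2\times2$ blocks.

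Put $\xi_a=e^{-4i\varphi_a}$. Let $T_a$ be the block of $X$ that maps plane $a-1$ to plane $a-2$, and write
$$T_ap=\alpha_ap+\beta_a\bar p,\qquad T_a^{\mathsf T}q=\bar\alpha_aq+\beta_a\bar q.$$
Up to $O(\|X\|^2)$, a column of $U$ with index in $J_a$ has coordinates
$$z_a=p,\qquad z_{a-1}=T_{a+1}p,\qquad z_{a+1}=-T_{a-1}^{\mathsf T}p. \tag{6.3}$$
Here $p\in\{e^{i\varphi_a},ie^{i\varphi_a}\}$ is the *phase* of the column. Note that $\bar p^{\,4}=\xi_a$.

**Lemma 6.2.** *Let $U=e^XR(\varphi)$.*

*(i) As a function of $\varphi_s$ alone, $F(U)=\mathrm{const}+\Re(\xi_s\Omega_s)$, where $\Omega_s$ depends only on $X$ and*
$$\Omega_s=2\kappa(\beta_{s-2}-\nu\beta_{s-1})+O(\|X\|^2).$$

*(ii) Let $u,v$ be columns with indices in $J_{s-1},J_{s-2}$ and phases $p,q$. The derivative of $F$ along the rotation that turns $u$ towards $v$ is $\Re(\mathsf A\,p\bar q)+\Re(\mathsf B\,pq)+O(\|X\|^2)$, where*
$$\begin{aligned}
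\mathsf A&=-4\alpha_s-\bar\alpha_{s-1}-\bar\alpha_{s-2}+\kappa\big(\nu\xi_{s-1}\beta_{s-1}+\bar\xi_{s-2}\bar\beta_{s-2}\big),\\
\mathsf B&=-4\bar\beta_s-\bar\beta_{s-1}-\bar\beta_{s-2}+\kappa\big(\xi_{s-1}-\nu\xi_{s-2}+\nu\xi_{s-1}\alpha_{s-1}+\xi_{s-2}\bar\alpha_{s-2}\big).
\end{aligned}$$
*The block $T_s$ enters this expansion only through the term $-4\langle T_sp,q\rangle$.*

*(iii) On $\mathcal T$, we have $A=\frac14$ in (6.2) for every outer pair. No point of $\mathcal T$ is stationary.*

*Proof.* (i) The form of the dependence is (6.2). By (6.3), a column in $J_s$ contributes
$$\kappa\,\Re\big(\bar p^{\,2}(\alpha_{s+1}-\nu\bar\alpha_{s-1})+\xi_s(\beta_{s+1}-\nu\beta_{s-1})\big)+O(\|X\|^2).$$
The terms with $\bar p^{\,2}$ cancel between the two columns, and $s+1\equiv s-2$.

(ii) The derivative equals $D\gamma(u)[v]-D\gamma(v)[u]$. From (6.1) and (6.3), up to $O(\|X\|^2)$,
$$\begin{aligned}
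D\gamma(u)[v]&=-2\langle T_sp,q\rangle-\langle p,T_{s-2}q\rangle+\kappa\,\Re\big(\bar p^{\,3}(q+\nu T_{s-1}q)\big),\\
D\gamma(v)[u]&=2\langle T_sp,q\rangle+\langle p,T_{s-1}q\rangle+\kappa\,\Re\big(\bar q^{\,3}(\nu p-T_{s-2}^{\mathsf T}p)\big).
\end{aligned}$$
Substitute $\bar p^{\,3}=\xi_{s-1}p$ and $\bar q^{\,3}=\xi_{s-2}q$, and collect the coefficients of $p\bar q$ and $pq$.

(iii) Rotate an outer pair, starting from $\mathcal T$. The first terms of (6.1) contribute $-2\cos^2\theta\sin^2\theta=\frac14(\cos4\theta-1)$. The second terms vanish, and the third are odd in $\theta$. Hence $A=\frac14$.

By (ii), a stationary point with $X=0$ would satisfy $\xi_{s-1}=\nu\xi_{s-2}$ for all three residues $s$. This is impossible, since $\nu^3\ne1$. $\square$

### 6.2. Construction of the trajectory

We need a stable manifold statement for implicit recurrences. It is proved in Appendix A by the standard Lyapunov–Perron method.

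**Lemma 6.3.** *Let $\Phi_s$ be a periodic sequence of smooth maps from a neighborhood of $0$ in $\mathbb R^m\times\mathbb R^m$ to $\mathbb R^m$, with*
$$\Phi_s(Y,Y')=M_0Y+M_1Y'+O(\|Y\|^2+\|Y'\|^2).$$
*Suppose that $\det(M_0+\lambda M_1)\not\equiv0$, and that $(M_0+\rho M_1)v=0$ for some $0<\rho<1$ and $v\in\mathbb R^m$. Then there are $\sigma\in(\rho^2,\rho)$ and a sequence $Y_s=\rho^sv+O(\sigma^s)$ such that $\Phi_s(Y_{s-1},Y_s)=0$ for all large $s$.*

*Proof of Theorem 6.1.*

**Step 1: stages.** *Stage $s$* consists of the four outer pairs between $J_{s-1}$ and $J_{s-2}$, in lexicographic order, followed by the inner pair $J_s$. Stages $0,1,2$ give the list
$$35,36,45,46,12;\qquad13,14,23,24,56;\qquad15,16,25,26,34.$$
Move $56$ in front of $12$, and then move $15,16$ in front of $23$. The result is the cyclic-by-row list, started at $35$.

These moves only exchange adjacent disjoint pairs. A Jacobi rotation depends only on its two columns, so such exchanges do not alter the rotations. It suffices to construct a trajectory stage by stage.

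**Step 2: the equations of a stage.** For each integer $s$, introduce coordinates as follows. For $j\in\{s,s-1,s-2\}$, put
$$\varphi_j=-\frac{j\pi}{16}-\frac{\eta_j}{4\kappa},\qquad\beta_j=\nu^{-j-2}b_j,\qquad y_j=(\alpha_j,b_j,\eta_j)\in\mathbb C^2\times\mathbb R\cong\mathbb R^5.$$
Then $\xi_j=\nu^je^{i\eta_j/\kappa}$. The vector $(y_s,y_{s-1},y_{s-2})\in\mathbb R^{15}$ is a chart centered at a point $R_s\in\mathcal T$. These charts are periodic in $s$, and $R_s$ is obtained from $R_{s-1}$ by rotating $J_s$ through $-3\pi/16$.

Take a matrix $V_{s-1}$ with small coordinates $Y_{s-1}=(y_{s-1},y_{s-2},y_{s-3})$ in chart $s-1$. Apply the five rotations of stage $s$, with outer angles near $0$ and inner angle near $-3\pi/16$. Let the result $V_s$ have coordinates $Y_s=(y_s,y'_{s-1},y'_{s-2})$ in chart $s$.

To first order, an outer rotation of angle $\theta$ adds $\theta\,q\langle p,\cdot\rangle$ to $T_s$ and changes nothing else. The four maps $q\langle p,\cdot\rangle$ form an orthonormal basis of the real $2\times2$ matrices. The inner rotation changes only $\varphi_s$. By the inverse function theorem, we can use $y_s$ as a parameter in place of the five angles. The statement that $V_s$ arises from $V_{s-1}$ in this way then amounts to ten real equations
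$$y'_{s-1}-y_{s-1}=O_2,\qquad y'_{s-2}-y_{s-2}=O_2. \tag{6.4}$$
Here $O_2$ denotes smooth functions of $(Y_{s-1},y_s)$ that vanish at $0$ together with their first derivatives. They may depend on $\kappa$, and they are periodic in $s$.

We now require that, immediately after each rotation, the derivative of $F$ along that rotation is zero. To first order, later rotations of the stage do not change $\langle T_sp,q\rangle$, so we may use the final $T_s$ in Lemma 6.2(ii). Both $\mathsf A$ and $\mathsf B$ vanish at the center of the chart, so we may also freeze $p$ and $q$ at their central values.

The four numbers $\Re(\mathsf Ap\bar q)+\Re(\mathsf Bpq)$ are an invertible real linear function of $(\mathsf A,\mathsf B)$. The four outer conditions thus become $\mathsf A=O_2$ and $\nu^{1-s}\mathsf B=O_2$. The inner condition is $\Im(\xi_s\Omega_s)=0$, where
$$\xi_s\Omega_s=2\kappa(b_{s-2}-b_{s-1})+O_2. \tag{6.5}$$
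In coordinates, the five real conditions are
$$\begin{aligned}
-4\alpha_s-\bar\alpha_{s-1}-\bar\alpha_{s-2}+\kappa(\nu^{-1}b_{s-1}+\nu^2\bar b_{s-2})&=O_2,\\
\Im(b_{s-2}-b_{s-1})&=O_2,\\
-4\nu^3\bar b_s-\nu^2\bar b_{s-1}-\nu\bar b_{s-2}+i(\eta_{s-1}-\eta_{s-2})+\kappa(\nu\alpha_{s-1}+\nu^{-1}\bar\alpha_{s-2})&=O_2.
\end{aligned}\tag{6.6}$$
Together, (6.4) and (6.6) form a system $\Phi_s(Y_{s-1},Y_s)=0$ of fifteen equations. Its linear part $M_0Y_{s-1}+M_1Y_s$ does not depend on $s$.

**Step 3: a decaying solution.** Substitute $(y_s,y_{s-1},y_{s-2})=(\lambda^2y,\lambda y,y)$, with $\lambda$ real and $y=(\alpha,b,\eta)$, into the left-hand sides of (6.6). This gives $Q_\kappa(\lambda)y$, for a real $5\times5$ matrix polynomial $Q_\kappa$ that is affine in $\kappa$. By (6.4), for $\lambda\ne0$ the matrix $M_0+\lambda M_1$ is singular exactly when $Q_\kappa(\lambda)$ is.

Order the equations as in (6.6), with real parts first, and order the unknowns as $\Re\alpha,\Im\alpha,\Im b,\Re b,\eta$. Then $Q_0(\lambda)$ is lower triangular, with diagonal entries
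$$-(4\lambda^2+\lambda+1),\qquad-(4\lambda^2-\lambda-1),\qquad1-\lambda,\qquad\frac{4\lambda^2-1}{\sqrt2},\qquad\lambda-1.$$
So $\lambda=\frac12$ is a simple root of $\det Q_0$, and the corresponding kernel vector has $\Re b\ne0$.

Both properties persist under small real perturbations. Fix $\kappa>0$ so small that $\det Q_\kappa$ has a simple root $\rho\in(0,1)$ with a kernel vector $y$ satisfying $\Re b=1$. Apply Lemma 6.3 with $v=(y,\rho^{-1}y,\rho^{-2}y)$. We obtain matrices $V_s$, for all large $s$, that satisfy the equations of Step 2 and have coordinates $Y_s=\rho^sv+O(\sigma^s)$.

**Step 4: the rotations are optimal.** The outer angles tend to $0$, and the inner angles tend to $-3\pi/16$. Both therefore lie in $(-\pi/4,\pi/4)$ for large $s$. All intermediate iterates approach $\mathcal T$, in either of the two orders of Step 1.

For an outer rotation, measure $\theta$ in (6.2) from the point reached. Then $B=0$ by construction, and $A>0$ for large $s$ by Lemma 6.2(iii). For an inner rotation, $\xi_s\Omega_s$ is real by construction. By (6.5), for large $s$,
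$$\xi_s\Omega_s=2\kappa(1-\rho)\rho^{s-2}+O(\sigma^s)>0.$$
In both cases, the chosen angle is the only maximizer modulo $\pi/2$, and hence the only maximizer in $[-\pi/4,\pi/4]$.

By Lemma 6.2(iii), the gradient of $F$ is bounded away from zero near the compact set $\mathcal T$. Let $U_0$ be a sufficiently late iterate of the cyclic-by-row run, taken just before the pair $(1,2)$. From $U_0$ on, all optimal real rotations are unique and the gradient stays bounded away from zero.

**Step 5: the matrices.** Every real quartic form can be written as $\gamma(x)=\langle xx^{\mathsf T},\mathcal Q(xx^{\mathsf T})\rangle$, with $\mathcal Q$ self-adjoint on the $21$-dimensional space of symmetric matrices. Choose $c$ with $\mathcal Q+cI\succeq0$. The spectral theorem gives real symmetric matrices $A^{(\ell)}$ such that
$$\gamma(x)+c\|x\|^4=\sum_{\ell=1}^{21}\big(x^{\mathsf T}A^{(\ell)}x\big)^2.$$
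For these matrices, (2.2) equals $F+6c$ on the orthogonal group. The norm of its gradient on $\mathcal U_6$ is at least that of the gradient of $F$.

We must also allow complex rotations. At a real $U$, with $W^{(\ell)}=U^{\mathsf T}A^{(\ell)}U$, the function (3.1) is
$$\text{const}+\frac12\sum_\ell\Big(\big(W^{(\ell)}_{ii}-W^{(\ell)}_{jj}\big)r_1-2W^{(\ell)}_{ij}r_2\Big)^2. \tag{6.7}$$
The quadratic form here is positive semidefinite and does not involve $r_3$. Along our trajectory it is nonzero, by Step 4. Its maximizers on the unit sphere therefore have $r_3=0$. So the complex Jacobi rotation is unique and equals the real one. Replacing $A^{(\ell)}$ by $U_0^{\mathsf T}A^{(\ell)}U_0$ moves the starting point to $I_6$.

For $n>6$, pad the matrices with zeros and add the matrices $e_je_j^{\mathsf T}$ for $j>6$. For a pair $(i,j)$ with $j>6$, the form in (6.7) is then a positive multiple of $r_1^2$, so the only Jacobi rotation is the identity. The other steps are unchanged. $\square$

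## 7. Discussion

The two orders behave very differently near degenerate pairs. The gradient-based rule ignores null pairs near a Morse–Bott point, so multiple eigenvalues and deficient rank affect neither convergence nor its quadratic rate. The cyclic order visits degenerate pairs in every sweep, and the resulting large rotations can prevent even weak convergence.

The results have limitations. We do not claim single-point convergence of Jacobi-G for all data: when a singular pair is not null, we obtain only Proposition 4.2 and Theorem 5.2(i). This situation occurs for the cost $\|\operatorname{diag}(U^{\mathsf T}AU)\|^2$ when a complex symmetric matrix $A$ has a repeated nonzero singular value, which explains the condition $t_\ell=1$ in Proposition 5.5. The constant $C_{n,d}$ is not explicit, so the $O(\varepsilon^{-2})$ bound of [20] may be smaller at moderate accuracy. Finally, Theorem 6.1 uses a specially chosen starting point, and it does not decide whether the cyclic-by-row algorithm can fail on an open set of starting points.

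## Appendix A. Proof of Lemma 6.3

Choose $\sigma\in(\rho^2,\rho)$ such that $\det(M_0+\lambda M_1)\neq0$ on the circle $|\lambda|=\sigma$. Let $\mathcal E$ be the Banach space of two-sided sequences in $\mathbb R^m$ with norm $\|E\|=\sup_s\sigma^{-s}\|E_s\|$. The shift $(\mathcal SE)_s=E_{s+1}$ satisfies $\|\mathcal S^j\|=\sigma^j$ for all $j\in\mathbb Z$.

The Laurent series $(M_0+\lambda M_1)^{-1}=\sum_jK_j\lambda^j$ on this circle has real coefficients and converges absolutely. Hence $\mathcal K=\sum_jK_j\mathcal S^j$ is a bounded inverse of $M_0+M_1\mathcal S$ on $\mathcal E$.

Fix a large $s_0$. For $\|E\|\le1$, put $Y_s=\rho^sv+E_s$ and
$$\mathcal N(E)_s=\Phi_{s+1}(Y_s,Y_{s+1})-M_0Y_s-M_1Y_{s+1}\qquad(s\ge s_0),$$
with $\mathcal N(E)_s=0$ for $s<s_0$. For $s\ge s_0$ we have $\|Y_s\|\le C\rho^s$. There are only finitely many distinct maps $\Phi_s$, so on the unit ball
$$\|\mathcal N(E)\|\le C(\rho^2/\sigma)^{s_0},\qquad\|\mathcal N(E)-\mathcal N(E')\|\le C\rho^{s_0}\|E-E'\|,$$
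with $C$ independent of $s_0$.

For large $s_0$, the map $E\mapsto-\mathcal K\mathcal N(E)$ is thus a contraction of the unit ball into itself. Its fixed point satisfies $(M_0+M_1\mathcal S)E+\mathcal N(E)=0$. Since $(M_0+\rho M_1)v=0$, this says that $\Phi_{s+1}(Y_s,Y_{s+1})=0$ for all $s\ge s_0$. $\square$
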